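# Pitfalls of log-concave annealing in NCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise contrastive estimation (NCE) with Gaussian noise can need a number of samples exponential in the dimension $d$, as Lee, Pabbaraju, Sevekari and Risteski showed for a log-concave product distribution. The usual remedy is annealing, which solves $K$ classification problems along a path of distributions from the noise to the data.

We determine how much of the lower bound survives this remedy. For every log-concave data distribution with negentropy $\Delta$, and every path of log-concave distributions that starts at a Gaussian, the asymptotic variance is at least $4K^2(e^{c\Delta/K^2}-1)$. A diffusion path matches the exponent up to a factor $\min\{K,\log(e+d/\Delta)\}$, and we construct data for which every log-concave path must pay this factor. The worst-case exponent is therefore $\Theta(d/K^2)$, and $\Theta(\sqrt{d/\log d})$ stages are necessary and sufficient for polynomial sample complexity. The main tool is a transport inequality for log-concave paths whose constant is sharp for every $K$.

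## 1 Introduction

NCE (Gutmann and Hyvärinen, 2012) fits an unnormalized density, together with its partition function, by training a classifier to separate data from noise. It works poorly when the two are easy to separate. Lee et al. (2022) made this precise for the product of $d$ copies of a density proportional to $e^{-x^4/\sigma^4}$. With moment-matched Gaussian noise, the Hessian of the loss has norm $e^{-\Omega(d)}$ and the asymptotic error is $e^{\Omega(d)}/n$. They named annealing as a likely remedy that was not yet understood.

Annealing replaces one easy classification problem by $K$ harder ones (Rhodes et al., 2020). Chehab et al. (2023) analyzed the two extremes. For suitable exponential families, the error is exponential when $K=1$ and polynomial along the geometric path when $K\to\infty$. This leaves open how many stages are needed, and whether a well-chosen path could manage with a few.

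Related results come from sampling and optimization. Volume algorithms use about $\sqrt d\log d$ phases (Lovász and Vempala, 2006), and Kook and Vempala (2026) use thin-shell estimates to speed up Gaussian cooling. The closest lower bound is due to Kalai and Vempala (2006). They show that about $\sqrt d$ phases are needed for linear optimization over a cone, if each density is a log-concave function of the objective.

We prove a lower bound for *every* log-concave data distribution, *every* log-concave path and *every* $K$. When the data are log-concave, this covers the geometric path and both constructions of Rhodes et al., namely linear combinations and dimension-wise mixing. The path may be designed with full knowledge of the data distribution. We also prove an upper bound, and show by examples that neither bound can be improved by more than a constant in the exponent.

## 2 Overview of Results

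All distributions have densities on $\mathbb R^d$, and $c,C$ denote positive universal constants. A *path* is a sequence $Q=P_0,P_1,\dots,P_K=P_*$ from the noise to the data. It is *log-concave* if every $P_i$ is.

**Definition 1 (Annealed NCE).** Write $p_i=f_ie^{-c_i}$, where the functions $f_i$ are known and $c_0=0$. Stage $i$ draws $n$ fresh samples from each of $P_{i-1}$ and $P_i$. It estimates $c_i-c_{i-1}$ by minimizing over $\delta$ the logistic loss of the classifier with logit $\log(f_i/f_{i-1})-\delta$. The sum $\hat c$ of these estimates is the estimate of the log-partition function $c_K$. The total sample size is $N=2nK$.

**Lemma 1** (Meng and Wong, 1996; Chehab et al., 2023). *As $n\to\infty$, $\sqrt N(\hat c-c_K)$ is asymptotically normal with mean zero and variance*
$$\mathcal V=2K\sum_{i=1}^K\Big(\frac1{\alpha_i}-2\Big),\qquad \alpha_i=\int\frac{p_{i-1}p_i}{p_{i-1}+p_i}.$$

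We set $\mathcal V=\infty$ if some $\alpha_i$ vanishes. Fitting further parameters at each stage can only increase the total mean-squared error (Appendix B).

Let $B(P,P')=-\log\int\sqrt{pp'}$ be the Bhattacharyya distance. Put $B_i=B(P_{i-1},P_i)$ and $\beta=\frac1K\sum_iB_i$. Cauchy–Schwarz and AM–GM give $e^{-2B_i}\le2\alpha_i\le e^{-B_i}$, and so
$$4K^2\big(e^{\beta}-1\big)\le\mathcal V\le4K^2\big(e^{2\max_iB_i}-1\big).\tag{1}$$

Our first result bounds $\beta$ by a quantity that depends only on the two endpoints.

**Theorem 1 (Transport bound).** *Let $P_0,\dots,P_K$ be a log-concave path. In any linear coordinates, let $T$ be the Brenier map or the Knothe map from $P_0$ to $P_K$. Let $\lambda_1(x),\dots,\lambda_d(x)$ be the eigenvalues of its Jacobian. Then*
$$\beta\ \ge\ \mathbb E_{x\sim P_0}\sum_{j=1}^d\log\cosh\frac{\log\lambda_j(x)}{2K}.$$
*If $P_0$ and $P_K$ are products of exponential distributions on $(0,\infty)$, then for every $K$ some log-concave path attains equality.*

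For the example of Lee et al., $T$ applies one fixed nonlinear function to each coordinate. Theorem 1 then gives $\beta\ge cd/K^2$, although the intermediate distributions need not be products.

For general data the relevant quantity is the *negentropy*
$$\Delta(P)=\tfrac12\log\det\big(2\pi e\operatorname{Cov}P\big)-h(P),$$
where $h$ is differential entropy. This is the KL divergence from $P$ to its moment-matched Gaussian, and it is affine invariant. The slicing theorem (Klartag and Lehec, 2025), in the entropic form of Bobkov and Madiman (2011), gives a universal constant $C_s$ with
$$\Delta(P)\le C_s\,m\qquad\text{for every log-concave $P$ on }\mathbb R^m.\tag{2}$$
From now on, $\Delta=\Delta(P_*)>0$ and $\ell=\log(e+d/\Delta)$.

**Theorem 2 (Lower bound for all log-concave data).** *Every log-concave path from any Gaussian to $P_*$ has $\beta\ge c\Delta/K^2$. Consequently*
$$\mathcal V\ge4K^2\big(e^{c\Delta/K^2}-1\big).$$

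The Hessian of the loss at stage $i$ is $\alpha_i/2$, so some stage also has Hessian at most $e^{-c\Delta/K^2}$. Contrasting all $K+1$ distributions at once does not remove the exponential factor (Appendix B).

Some restriction on the path is needed. The path $Q,\frac12(Q+P_*),P_*$ has bounded variance, but writing down its middle density requires the unknown partition function.

**Theorem 3 (Upper bound).** *Let $X\sim P_*$ be log-concave. Choose coordinates in which $X$ is isotropic, that is, has mean $0$ and covariance $I$. Let $P^t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,G$, where $G\sim\mathcal N(0,I)$ is independent of $X$. For every $K$, some $K$-stage path from $P^\infty=\mathcal N(0,I)$ to $P_*$ through distributions $P^t$ satisfies*
$$\max_iB_i\le C\,\frac{\Delta}{K^2}\min\{K,\ell\}.$$

This is the linear-combination path of Rhodes et al. with a suitable schedule. The guarantee is statistical: as in Definition 1, it does not count the cost of evaluating the $f_i$.

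**Theorem 4 (Both bounds are attained).**

1. *For all $1\le m\le d$ there is a log-concave $P_*$ with $\Delta=\Theta(m)$ such that, for every $K$, some log-concave path from a Gaussian has $\max_iB_i\le C\Delta/K^2$.*
2. *For all $m,r\ge1$ there is a log-concave $P_*$ in dimension $d=m(r+1)$ with $\Delta=\Theta(m\log(r+1))$ such that, for every $K$, every log-concave path from any Gaussian has*
$$\beta\ge c\,\frac{\Delta}{K^2}\min\{K,\ell\}.$$

By (2), $\Delta\ell\le Cd$. For the worst log-concave data and the best log-concave path from a Gaussian, Theorems 2 and 3 therefore give
$$4K^2\big(e^{cd/K^2}-1\big)\le\mathcal V\le4K^2\big(e^{Cd/K^2}-1\big).$$
Up to the constant in the exponent, the example of Lee et al. is a worst case for every $K$. The variance becomes polynomial at $K\asymp\sqrt{d/\log d}$, and it settles at $\Theta(d)$ once $K\ge\sqrt d$.

## 3 A transport bound for paths: Proof of Theorem 1

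We transport one fixed source to every distribution on the path. Each point of the source then carries a sequence of positive definite Jacobians. We show that overlapping distributions have nearby Jacobians, and then apply a triangle inequality for matrices.

Let $\omega(t)=\log\cosh(t/2)$. This function is even and convex, and for $K\ge1$
$$\omega(t)\ge c\min\{t^2,|t|\},\qquad |t|\le2\omega(t)+2,\qquad \omega(t)\le K^2\omega(t/K).\tag{3}$$
For positive definite matrices $A,A'$, put
$$D(A,A')=\sum_j\omega\big(\log\lambda_j(A^{-1}A')\big)=\log\det\frac{A^{-1}+A'^{-1}}2+\frac12\log\det(AA').$$
This is the S-divergence studied by Sra (2016).

### 3.1 Bounding KL divergence in terms of Jacobians

Fix a log-concave source density $\mu$ and one of the two types of map.

- The Brenier map $T$ from $\mu$ to $P$ is the gradient of a convex function. Let $A_P$ be the Alexandrov Hessian of that function.
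- The Knothe map $T$ is triangular, and $T_j$ is increasing in $x_j$. Let $A_P=\operatorname{diag}(\partial_jT_j)$. Since conditional densities are log-concave, $T_j$ is $C^1$ in $x_j$ on the interior of the support.

In both cases, $\mu$-almost everywhere, $A_P$ is positive definite and
$$\mu(x)=p(T(x))\det A_P(x).\tag{4}$$
For the Brenier map this is due to McCann (1997).

When $\mu=P$, the next lemma is the transport inequality of Cordero-Erausquin (2002, 2017). We need it for an arbitrary source. The proof interpolates along the generalized geodesics of Ambrosio et al. (2008).

**Lemma 2.** *For log-concave $P$ and $R$,*
$$\mathrm{KL}(R\|P)\ge\mathbb E_\mu\big[\operatorname{Tr}(A_P^{-1}A_R)-d-\log\det(A_P^{-1}A_R)\big].$$

*Proof.* Assume the left side is finite. Let $T,U$ be the maps from $\mu$ to $P,R$. For $0<t<1$, put $T_t=(1-t)T+tU$ and $A_t=(1-t)A_P+tA_R$. On a set of full $\mu$-measure, $T_t$ is strictly monotone in the Brenier case and strictly increasing triangular in the Knothe case. It is therefore injective there, and integrating over this set gives
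$$\int p(T_t(x))\det A_t(x)\,dx\le1.$$
In the Brenier case this is the area formula. In the Knothe case it follows by substituting one variable at a time.

Log-concavity gives $p(T_t)\ge p(T)^{1-t}p(U)^t$. Using (4) for both maps,
$$1\ge\mathbb E_\mu\left[\Big(\frac{p(U)}{r(U)}\Big)^t\frac{\det A_t}{(\det A_P)^{1-t}(\det A_R)^t}\right].$$
Jensen's inequality now gives
$$t\,\mathrm{KL}(R\|P)\ge\mathbb E_\mu\big[\log\det A_t-(1-t)\log\det A_P-t\log\det A_R\big].$$
The integrand is nonnegative. Divide by $t$ and apply Fatou's lemma as $t\to0$. ∎

### 3.2 Bounding a single stage

**Lemma 3.** *For log-concave $P$ and $P'$, we have $B(P,P')\ge\mathbb E_\mu D(A_P,A_{P'})$.*

*Proof.* Assume $B(P,P')<\infty$. The density $r\propto\sqrt{pp'}$ is log-concave, and
$$\mathrm{KL}(R\|P)+\mathrm{KL}(R\|P')=2B(P,P').$$
Let $M=(A_P^{-1}+A_{P'}^{-1})/2$. Applying Lemma 2 to both terms,
$$B(P,P')\ge\mathbb E_\mu\big[\operatorname{Tr}(MA_R)-d-\log\det A_R+\tfrac12\log\det(A_PA_{P'})\big].$$
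The claim follows from $\operatorname{Tr}(MA_R)-d\ge\log\det(MA_R)$. ∎

### 3.3 Putting things together

Write $s(M)$ for the singular values of $M$ in decreasing order, and $\prec$ for majorization. For invertible matrices, the Gel'fand–Naimark theorem (Bhatia, 1997, Section III.4) gives
$$\log s(MM')-\log s(M)\prec\log s(M'),\qquad \log s(MM')\prec\log s(M)+\log s(M').\tag{5}$$

Take $\mu=P_0$ and $A_i=A_{P_i}$, so that $A_0=I$. Let $M_i=A_{i-1}^{-1/2}A_i^{1/2}$. Then $z_i=2\log s(M_i)$ lists the logarithms of the eigenvalues of $A_{i-1}^{-1}A_i$. Since $M_1\cdots M_K=A_K^{1/2}$, (5) gives $\log\lambda(A_K)\prec\sum_iz_i$. By convexity of $\omega$,
$$\sum_j\omega\Big(\frac{\log\lambda_j(A_K)}K\Big)\le\sum_j\omega\Big(\frac1K\sum_iz_{ij}\Big)\le\frac1K\sum_iD(A_{i-1},A_i).$$
Taking expectations and applying Lemma 3 proves the inequality.

For equality, note that exponential distributions with scales $\sigma,\sigma'$ are at Bhattacharyya distance $\omega(\log(\sigma'/\sigma))$. The map between them is multiplication by $\sigma'/\sigma$. Interpolating each scale geometrically therefore attains the bound. ∎

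## 4 Proof of Theorem 2

Put $b=K^2\beta$ and assume it is finite. Apply Theorem 1 to the reversed path and use (3). In every system of linear coordinates, the Brenier and Knothe maps from $P_*$ to $Q$ satisfy
$$\mathbb E_{P_*}\sum_j\omega(\log\lambda_j)\le b.\tag{6}$$
We must deduce that $\Delta\le Cb$. The difficulty is that (6) controls only the logarithms of the Jacobian, whereas $\Delta$ involves a covariance. We connect the two with a Stein kernel.

### 4.1 A Stein kernel controlled by negentropy

**Lemma 4.** *Let $X\sim P$ be isotropic and log-concave. There is a positive semidefinite random matrix $\tau$, jointly distributed with $X$, such that $\mathbb E\tau=I$ and:*

*(a) $\mathbb E\langle X,w(X)\rangle=\mathbb E\operatorname{Tr}(\tau\nabla w(X))$ for every smooth $w:\mathbb R^d\to\mathbb R^d$ with bounded derivative.*

*(b) $\mathbb E\operatorname{Tr}(\tau\nabla^2\psi(X))\le\mathbb E\langle X,\nabla\psi(X)\rangle$ for every convex $\psi$ that is finite on the interior of the support and has $\nabla\psi(X)\in L^2$.*

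*(c) $\mathbb E\|\tau-I\|_F^2\le\min\{d,\,C\Delta(P)\}$.*

The kernel is that of Fathi (2019), and the bound $d$ is a theorem of Chen and Klartag (2026). In Appendix A we obtain the bound $C\Delta(P)$ by restricting their computation to the large eigenvalues.

Choose coordinates in which $\operatorname{Cov}P_*=A$ and $\operatorname{Cov}Q=A^{-1}$, where $A=\operatorname{diag}(a_1,\dots,a_d)$ and $a_1\ge\dots\ge a_d$. Let $T$ be the Brenier map from $P_*$ to $Q$ in these coordinates. Standardizing both distributions turns $T$ into a map $\nabla\psi$, with $\psi$ convex, from an isotropic log-concave vector $X$ to $\mathcal N(0,I)$. Its Jacobian is $H=A^{1/2}(\nabla T)A^{1/2}$. We have
$$\mathbb E\,D(A,H)\le b,\qquad \mathbb E\log\det H=\Delta,\qquad \mathbb E\operatorname{Tr}(\tau H)\le d.\tag{7}$$
The first statement is (6) and the second follows from (4). The third follows from Lemma 4(b) and Cauchy–Schwarz.

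Set $C_0=C_s+2$ and $\Lambda=e(C_0+3)$, and define
$$f(\lambda)=\min\{\lambda,\Lambda\},\qquad g(\lambda)=f(\lambda)-1-\log\lambda.$$
Since $f(H)\preceq H$, we have $\mathbb E\operatorname{Tr}(\tau f(H))\le d$. Also $\mathbb E\operatorname{Tr}((\tau-I)f(A))=0$, because $A$ is deterministic. Hence
$$\Delta+\mathbb E\operatorname{Tr}g(H)=\mathbb E\operatorname{Tr}f(H)-d\le-\mathbb E\operatorname{Tr}\big[(\tau-I)(f(H)-f(A))\big].\tag{8}$$

### 4.2 Bounding the fluctuations of the Jacobian

**Lemma 5.** $\|f(H)-f(A)\|_F^2\le C\,D(A,H)$.

*Proof.* The function $f$ is a $(1+\Lambda)^2$-Lipschitz function of $(1+\lambda)^{-1}$. Scalar Lipschitz functions keep their constant on symmetric matrices in the Frobenius norm. So it suffices to bound $E=(I+H)^{-1}-(I+A)^{-1}$. With $M=A^{-1/2}H^{1/2}$,
$$E=(I+A)^{-1}A^{1/2}\,\big(M^{-\top}-M\big)\,H^{1/2}(I+H)^{-1}.$$
The matrix $E$ and the two outer factors have operator norm at most $1$. The middle factor has singular values $2|\sinh(z_j/2)|$, where $z_j=\log\lambda_j(A^{-1}H)$. Therefore
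$$\|E\|_F^2\le\sum_j\min\{1,4\sinh^2(z_j/2)\}\le C\sum_j\omega(z_j).\qquad∎$$

### 4.3 Bounding the large eigenvalues

**Lemma 6.** $\mathbb E\operatorname{Tr}g(H)\ge-Cb$.

*Proof.* Let $m$ be the number of indices with $a_j\ge\Lambda$. Let $P'$ and $Q'$ be the marginals of $P_*$ and $Q$ on these first $m$ coordinates, and let $U$ be the Knothe map from $P_*$ to $Q$. Then
$$\sum_{j\le m}\mathbb E\log\partial_jU_j=h(Q')-h(P')=\Delta(P')-\sum_{j\le m}\log a_j.$$
By (2), (3) and (6),
$$\sum_{j\le m}\log a_j\le C_0m+2b.\tag{9}$$

Next we claim that for $\lambda,a>0$ and $t=\log(\lambda/a)$,
$$g(\lambda)\ge\mathbf 1_{\{a\ge\Lambda\}}(C_0-\log a)-C\omega(t).\tag{10}$$
Note that $g\ge0$ on $(0,e^{\Lambda-1}]$. This settles the case $a<\Lambda$, $\lambda\le e^{\Lambda-1}$. Three cases remain.

- If $a<\Lambda$ and $\lambda>e^{\Lambda-1}$, then $t\ge1$ and $g(\lambda)\ge-t\ge-C\omega(t)$.
- If $a\ge\Lambda$ and $\lambda\ge\Lambda/e$, then $g(\lambda)\ge C_0+2-\log a-|t|$, and (3) applies.
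- If $a\ge\Lambda$ and $\lambda<\Lambda/e$, then $g(\lambda)\ge0$ and $|t|\ge1$. The right side of (10) is negative for $C$ large enough.

Apply (10) to the pairs $(\lambda_j(H),a_j)$, both in decreasing order. The first relation in (5) gives $\sum_j\omega(\log(\lambda_j(H)/a_j))\le D(A,H)$. Summing over $j$ and using (7) and (9) finishes the proof. ∎

### 4.4 Putting things together

By Cauchy–Schwarz, Lemma 4(c), Lemma 5 and (7), the right side of (8) is at most $C\sqrt{\Delta b}$. Lemma 6 then gives
$$\Delta\le C\sqrt{\Delta b}+Cb.$$
Hence $\Delta\le Cb=CK^2\beta$. The variance bound follows from (1). ∎

## 5 A schedule for the diffusion path: Proof of Theorem 3

Let $\gamma$ be the standard Gaussian density, and define
$$u_t=\log(p^t/\gamma),\qquad \Delta_t=\mathrm{KL}(P^t\|\gamma),\qquad F_t=\mathbb E_{P^t}\|\nabla u_t\|^2.$$
We use the standard facts about the Ornstein–Uhlenbeck flow (Bakry et al., 2014). For $t>0$,
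$$\partial_tp^t=\operatorname{div}(p^t\nabla u_t),\qquad \dot\Delta_t=-F_t,\qquad \dot F_t=-2F_t-2\mathbb E_{P^t}\|\nabla^2u_t\|_F^2,\qquad \Delta_t\le e^{-2t}\Delta.\tag{11}$$
Put $\kappa_t=(1-e^{-2t})^{-1}\le2/\min\{t,1\}$. The density $p^t$ is log-concave and is a Gaussian convolution, so $0\preceq-\nabla^2\log p^t\preceq\kappa_tI$. In particular $\|\nabla^2u_t\|_2\le\kappa_t$.

By Jensen's inequality, $B$ is at most half the KL divergence in either direction. It therefore suffices to bound KL divergences.

### 5.1 Bounding the divergence between two times

**Lemma 7.** *(a) For $0\le s<t\le\infty$, we have $\mathrm{KL}(P^s\|P^t)\le\Delta_s-\Delta_t$.*

*(b) If $0<s<t$ and $(t-s)\kappa_s\le1/4$, then*
$$\mathrm{KL}(P^t\|P^s)\le(t-s)\big[\kappa_s(\Delta_s-\Delta_t)+F_s-F_t\big].$$

*Proof.* (a) The case $t=\infty$ is the definition of $\Delta_s$. Otherwise let $\rho=p^s/\gamma$, and let $S$ be the Ornstein–Uhlenbeck semigroup at time $(t-s)/2$. By Jensen's inequality and self-adjointness,
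$$\int\rho\log(S^2\rho)\,d\gamma\ge\int\rho\,S(\log S\rho)\,d\gamma=\Delta_{(s+t)/2}\ge\Delta_t.$$
The left side equals $\Delta_s-\mathrm{KL}(P^s\|P^t)$.

(b) Solve $\partial_vU_v=-\nabla u_v(U_v)$ with $U_s(x)=x$. By (11), $U_v$ pushes $P^s$ to $P^v$. Let $E=\nabla U_t-I$. Grönwall's inequality gives $\|\nabla U_v\|_2\le e^{1/4}$ and $\|E\|_2\le1/2$. For $x\sim P^s$, Cauchy–Schwarz in time and (11) give
$$\mathbb E\|U_t(x)-x\|^2\le(t-s)(\Delta_s-\Delta_t),\qquad \mathbb E\|E\|_F^2\le(t-s)(F_s-F_t).$$
Let $V=-\log p^s$. Using $\nabla^2V\preceq\kappa_sI$ and integrating by parts,
$$\begin{aligned}\mathrm{KL}(P^t\|P^s)&=\mathbb E\big[V(U_t(x))-V(x)-\log\det(I+E)\big]\\&\le\mathbb E\big[\tfrac{\kappa_s}2\|U_t(x)-x\|^2+\operatorname{Tr}E-\log\det(I+E)\big].\end{aligned}$$
Finally, $|\operatorname{Tr}E-\log\det(I+E)|\le\sum_{k\ge2}|\operatorname{Tr}E^k|/k\le\|E\|_F^2$. ∎

### 5.2 Bounding the entropy gained at small times

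The next lemma limits the number of time scales that the schedule must resolve.

**Lemma 8.** *For $0<t\le1$, we have $\Delta-\Delta_t\le Cd\,t^{1/3}$.*

*Proof.* For $0<s\le7$, let $Y=X+\sqrt s\,G$ have density $e^{-V}$. Put $\xi=\nabla V(Y)$ and $J=\mathbb E\|\xi\|^2$. Integration by parts gives $\mathbb E\langle\xi,G\rangle=\sqrt s\,J$ and $\mathbb E\langle\xi,Y\rangle=d$.

Let $\bar X$ be the average of $m$ independent copies of $X$. Averaging their kernels from Lemma 4, and conditioning on $\bar X$, gives a Stein kernel $\bar\tau$ for $\sqrt m\,\bar X$ with $\mathbb E\|\bar\tau-I\|_F^2\le d/m$. This quantity bounds the squared $W_2$ distance to $\gamma$ (Ledoux et al., 2015, Proposition 3.1). So we may couple $\bar X$ with $G$ so that $\mathbb E\|\sqrt m\,\bar X-G\|^2\le d/m$.

Since $V$ is convex, $\mathbb EV(\bar X)\le\mathbb EV(X)\le\mathbb EV(Y)$, and
$$\mathbb E\langle\xi,\bar X\rangle\le\mathbb E\big[\langle\xi,Y\rangle+V(\bar X)-V(Y)\big]\le d.$$
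Thus $\sqrt s\,J\le\sqrt m\,d+\sqrt{Jd/m}$, which implies $J\le2d\sqrt{m/s}+d/(ms)$. Taking $m=\lceil s^{-1/3}\rceil$ gives $J\le Cd\,s^{-2/3}$.

By de Bruijn's identity, $h(X+\sqrt s\,G)-h(X)\le Cd\,s^{1/3}$. To conclude, take $s=e^{2t}-1\le7t$ and note that $\Delta-\Delta_t=h(X+\sqrt s\,G)-td-h(X)$. ∎

### 5.3 Putting things together

Choosing times at which $\Delta_t$ falls by equal amounts, Lemma 7(a) gives $\max_iB_i\le\Delta/K$. This proves the theorem when $K\le C_1\ell$, for any fixed constant $C_1$. We now treat larger $K$.

Let $t_j=2^j$ for integers $j\le0$, and $t_j=j+1$ for $j\ge0$. The block $[t_j,t_{j+1}]$ has length $\delta_j=\min\{t_j,1\}$. Put $e_j=\delta_jF_{t_j}$. Since $F$ decreases, $e_j\le2(\Delta_{t_{j-1}}-\Delta_{t_j})$. By (11) and Lemma 8,
$$\sum_je_j\le2\Delta,\qquad e_j\le2e^{-2j}\Delta\quad(j\ge1),\qquad e_j\le Cd\,2^{j/3}\quad(j\le0).$$
Apply Cauchy–Schwarz on $-5\ell\le j\le0$ and sum geometric series elsewhere. This gives
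$$\sum_j\sqrt{e_j}\le C\sqrt{\Delta\ell}.\tag{12}$$

On block $j$, the decreasing function $\kappa_{t_j}\Delta_t+F_t$ falls by at most $3F_{t_j}$. For an integer $k\ge8$, cut the block into $k$ pieces of equal length, and also into $k$ pieces on which this function falls equally. The common refinement has at most $2k$ pieces. By Lemma 7(b), each has KL divergence at most $3e_j/k^2$. So for any $b>0$, the block can be crossed in $C(1+\sqrt{e_j/b})$ stages of divergence at most $b$.

Let $b\le\Delta/\ell$ and $j_0=\lceil C(\ell+\log(\Delta/b))\rceil$. By Lemma 7(a), Lemma 8 and (11), each of $[0,t_{-j_0}]$ and $[t_{j_0},\infty]$ can be crossed in one such stage. By (12), the total number of stages is at most
$$C\big(\ell+\log(\Delta/b)+\sqrt{\Delta\ell/b}\big)\le C_1\sqrt{\Delta\ell/b}.$$
For $K\ge C_1\ell$, take $b=C_1^2\Delta\ell/K^2$, which is at most $\Delta/\ell$. Repeat a distribution if fewer than $K$ stages are used. ∎

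## 6 Two extremal examples: Proof of Theorem 4

For the first part, let $m$ coordinates be independent copies of the standardized quartic distribution of Lee et al. Let the other coordinates be independent standard Gaussians. Then $\Delta=\Theta(m)$. Apply Theorem 3 in the first $m$ coordinates, where $\ell$ is a constant, and leave the others fixed.

The second example is concentrated near a curved surface. Let $Z_1,\dots,Z_m\sim\mathcal N(0,I_r)$ and $E_1,\dots,E_m\sim\mathrm{Exp}(1)$ be independent, and set
$$Y_j=\tfrac12\|Z_j\|^2+E_j.$$
Let $P_*$ be the law of $(Z,Y)$. Each pair $(Z_j,Y_j)$ has density $(2\pi)^{-r/2}e^{-y}\mathbf 1_{\{y\ge\|z\|^2/2\}}$, which is log-concave. The vectors $Y$ and $Z$ are uncorrelated, $\operatorname{Var}Y_j=r/2+1$, and $h(Y\mid Z)=m$. Therefore
$$\Delta=m\delta,\qquad\delta=\tfrac12\log\frac{\pi(r+2)}e,\qquad \ell\le C\delta.$$
If $\delta\le2C_s$, then $\ell$ is bounded and Theorem 2 gives the claim. Assume $\delta>2C_s$.

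Let $Q$ be any Gaussian. Choose a matrix $M$ such that $W=Y-MZ$ is independent of $Z$ under $Q$. Then $h_Q(W)=h_Q(W\mid Z)$. Under $P_*$ we have $\operatorname{Cov}W\succeq\operatorname{Cov}Y$ and $h(W\mid Z)=m$, so (2) gives
$$h_{P_*}(W)-h_{P_*}(W\mid Z)\ge m\delta-C_sm\ge m\delta/2.$$
Hence at least one of $h(W)$ and $h(W\mid Z)$ differs between $Q$ and $P_*$ by at least $m\delta/4$.

Use the coordinates $(W,Z)$ in the first case and $(Z,W)$ in the second. For the Knothe map $T$ from $Q$ to $P_*$, that entropy difference equals $\sum_j\mathbb E\log\partial_jT_j$, summed over the $m$ coordinates of $W$. Theorem 1, Jensen's inequality and (3) give
$$\beta\ge m\,\omega\Big(\frac{\delta}{4K}\Big)\ge c\,\frac{\Delta}{K^2}\min\{K,\delta\}.$$
Since $\ell\le C\delta$, this is the claim. ∎

## 7 Conclusion

The exponential cost of Gaussian noise survives log-concave annealing until the number of stages approaches the square root of the negentropy. The worst-case exponent is $\Theta(d/K^2)$, and a diffusion path achieves it.

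Theorem 4 shows that $\Delta$ and $d$ do not determine the optimal exponent for an individual distribution. We do not know whether the transport bound of Theorem 1 does, up to a constant, when the path starts at the moment-matched Gaussian. It also remains open to find tractable paths that avoid the lower bound by leaving the log-concave class.

## A Proof of Lemma 4

**The moment map.** First suppose that $p=e^{-V}$ on a bounded open convex set, where $V$ is smooth and convex and all its derivatives are bounded. We use the following results of Cordero-Erausquin and Klartag (2015), Klartag (2014), and Chen and Klartag (2026, Sections 2–4).

There is a smooth convex $\varphi:\mathbb R^d\to\mathbb R$ such that $\nu=e^{-\varphi}$ is a centered probability density and $\nabla\varphi$ is a diffeomorphism pushing $\nu$ to $P$. For $y\sim\nu$, put $X=\nabla\varphi(y)$ and $\tau=\nabla^2\varphi(y)$. Then $\tau$ is bounded and positive definite, (a) holds, $\mathbb E\tau=I$, and $\mathbb E\|\tau\|_F^2\le2d$. The operator
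$$Lu=\operatorname{Tr}(\tau^{-1}\nabla^2u)-\langle\nabla V(\nabla\varphi),\nabla u\rangle$$
satisfies $\mathbb E[vLu]=-\mathbb E\langle\tau^{-1}\nabla u,\nabla v\rangle$ when $u$ or $v$ has compact support. Finally,
$$L\tau+\tau\succeq\mathcal Q,\qquad\mathcal Q_{ij}=\operatorname{Tr}(\tau^{-1}\partial_i\tau\,\tau^{-1}\partial_j\tau).\tag{13}$$
These facts already give $\mathbb E\|\tau-I\|_F^2\le d$.

**The logarithmic moment.** Let $\varphi^*$ be the Legendre transform of $\varphi$. Since $\nu$ is centered, the functional Santaló inequality (Artstein-Avidan et al., 2004) gives $\int e^{-\varphi^*}\le(2\pi)^d$. Also
$$\mathbb E\varphi^*(X)=\mathbb E[\langle y,\nabla\varphi\rangle-\varphi]=d-h(\nu).$$
Gibbs' inequality yields $h(P)\le d-h(\nu)+d\log2\pi$, that is, $h(P)+h(\nu)\le2h(\gamma)$. Since $\mathbb E\log\det\tau=h(P)-h(\nu)$,
$$\mathbb E\operatorname{Tr}(\tau-I-\log\tau)=h(\nu)-h(P)\le2\Delta(P).\tag{14}$$
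This controls the bounded eigenvalues of $\tau$ quadratically, but the large ones only linearly.

**The large eigenvalues.** Fix a smooth convex function $k$ that vanishes on $(-\infty,2]$ and equals $\lambda-3$ on $[4,\infty)$. Put $q(\lambda)=k(\lambda-4)$. Let $\Phi$ be the trace of an antiderivative of $k$ applied to $\tau$. It is smooth and bounded.

At a given point, work in an orthonormal eigenbasis of $\tau$. Write $k_{ij}$ and $q_{ij}$ for the divided differences of $k$ and $q$ at the eigenvalues $(\lambda_i,\lambda_j)$. The chain rule, (13) and the symmetry of the third derivatives $\varphi_{ijl}$ give
$$L\Phi+\operatorname{Tr}(\tau k(\tau))\ge\sum_{i,j,l}\frac{\varphi_{ijl}^2}{\lambda_l}\left[k_{ij}+\frac{k(\lambda_i)}{2\lambda_j}+\frac{k(\lambda_j)}{2\lambda_i}\right].$$
We have $0\le q_{ij}\le k_{ij}\le1$. If $q_{ij}\ne0$, the larger of the two eigenvalues exceeds $6$, so the last two terms in the bracket sum to at least $1/4$. Thus
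$$L\Phi+\operatorname{Tr}(\tau k(\tau))\ge\tfrac54\,\mathcal E,\qquad\mathcal E=\sum_{i,j,l}\frac{q_{ij}^2\,\varphi_{ijl}^2}{\lambda_l}.\tag{15}$$

To integrate this, take $\chi_R=\eta(\varphi/R)$, where $\eta:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. The function $L\varphi=d-\langle\nabla V(X),X\rangle$ is bounded. Hence, for fixed $P$,
$$\mathbb E\big[\mathbf 1_{\{\varphi<2R\}}\langle\tau^{-1}\nabla\varphi,\nabla\varphi\rangle\big]=\mathbb E\big[(2R-\varphi)_+L\varphi\big]=O(R).$$
It follows that $\mathbb E|L\chi_R|=O(1/R)$, so $\mathbb E[\chi_RL\Phi]=\mathbb E[\Phi L\chi_R]\to0$. Multiplying (15) by $\chi_R$ and applying Fatou's lemma gives $\mathbb E\mathcal E\le\frac45\mathbb E\operatorname{Tr}(\tau k(\tau))$.

Now apply the Brascamp–Lieb inequality $\operatorname{Var}_\nu u\le\mathbb E\langle\tau^{-1}\nabla u,\nabla u\rangle$ to each entry of $q(\tau)$. This gives
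$$\mathbb E\|q(\tau)\|_F^2-\|\mathbb Eq(\tau)\|_F^2\le\mathbb E\mathcal E.$$
Since $0\preceq\mathbb Eq(\tau)\preceq\mathbb E\tau=I$, we also have $\|\mathbb Eq(\tau)\|_F^2\le\mathbb E\operatorname{Tr}q(\tau)$. Therefore
$$\mathbb E\operatorname{Tr}\zeta(\tau)\le0,\qquad\zeta(\lambda)=q(\lambda)^2-q(\lambda)-\tfrac45\lambda k(\lambda).$$
The function $\zeta$ vanishes on $(0,2]$ and is asymptotic to $\lambda^2/5$. So for all $\lambda>0$,
$$(\lambda-1)^2\le10\,\zeta(\lambda)+C(\lambda-1-\log\lambda).$$
Together with (14), this gives $\mathbb E\|\tau-I\|_F^2\le C\Delta(P)$.

**General $P$.** Convolve $P$ with a small Gaussian, restrict to a large ball, and standardize. This gives distributions $P_n\to P$ of the kind just treated. Weakly convergent log-concave densities with a full-dimensional limit converge almost everywhere under a common exponential envelope (Cule and Samworth, 2010). Hence $\Delta(P_n)\to\Delta(P)$. The $\tau_n$ are bounded in $L^2$ and the $X_n$ in $L^4$. Any subsequential limit in law of $(X_n,\tau_n)$ therefore satisfies $\mathbb E\tau=I$, (a) and (c).

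For (b), first let $\psi$ be convex and Lipschitz on $\mathbb R^d$. Apply (a) to the gradients of its mollifications. These gradients converge boundedly almost everywhere, and the Hessians converge almost everywhere to the Alexandrov Hessian. Fatou's lemma gives (b).

For general $\psi$, use $\psi_R(x)=\inf_z\{\psi(z)+R\|x-z\|\}$. This function is convex and Lipschitz for large $R$, and $\|\nabla\psi_R\|\le\|\nabla\psi\|$ almost everywhere on the support. On each compact subset of the interior of the support, it equals $\psi$ once $R$ is large. Fatou's lemma and dominated convergence finish the proof. ∎

## B Other variants of annealed NCE

**Further parameters.** Suppose stage $i$ fits a well-specified logit that is linear in statistics $s(x)$, with $s_1\equiv1$. By Theorem 3 of Gutmann and Hyvärinen (2012), the asymptotic covariance of its parameters is
$$\frac1n\big(\mathcal J^{-1}-2e_1e_1^\top\big),\qquad\mathcal J=\int\frac{p_{i-1}p_i}{p_{i-1}+p_i}\,ss^\top.$$
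We have $(\mathcal J^{-1})_{11}\ge1/\mathcal J_{11}=1/\alpha_i$. So the asymptotic mean-squared parameter error, summed over the stages, is at least $\mathcal V/N$.

**Contrasting all distributions at once.** Draw $N/(K+1)$ samples from each $P_i$, and fit all the $c_i$ by multinomial logistic regression. The Hessian of the population loss is the graph Laplacian $\mathcal L$ with weights
$$w_{ij}=\frac1{K+1}\int\frac{p_ip_j}{\sum_lp_l}\le\frac{e^{-B(P_i,P_j)}}{2(K+1)}.$$
Assume this graph is connected, so that the $c_i$ are identifiable. With fixed class sizes, the scaled gradient has covariance $\mathcal L-(K+1)\mathcal L^2$. The asymptotic variance of $\sqrt N(\hat c_K-c_K)$ is therefore $v^\top\mathcal L^+v-2(K+1)$, where $v=e_K-e_0$.

Join $i$ and $j$ when $B(P_i,P_j)<c\Delta/K^2$, with $c$ from Theorem 2. By that theorem, the component $S$ of $0$ does not contain $K$. The total weight between $S$ and its complement is at most $\frac{K+1}8e^{-c\Delta/K^2}$. Cauchy–Schwarz gives $v^\top\mathcal L^+v\ge1/(\mathbf 1_S^\top\mathcal L\mathbf 1_S)$, so the asymptotic variance is at least
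$$\frac{8}{K+1}\,e^{c\Delta/K^2}-2(K+1).$$
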